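# State constraints up to the boundary: sharp finite element orders for a Neumann problem on convex domains in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear finite elements on quasi-uniform meshes for a linear-quadratic distributed control problem with Neumann boundary conditions on a bounded convex domain in $\mathbb R^3$. The state is subject to a pointwise upper bound that may be active anywhere, including on the boundary. For smooth domains, Deckelnick and Hinze obtained the order $\frac12-\epsilon$ for the control in $L^2$. Under their assumptions on the data we prove that the control belongs to $H^1$ and that the error is $O(h|\log h|^{1/2})$. On less regular domains the order depends on the boundary. For a bounded reference control, and up to the same logarithm, we obtain the order $\frac{1+\beta}2$ on convex $C^{1,\beta}$ domains and $\frac12$ on arbitrary convex domains. The latter improves to $1$ if the bound is constant. Examples with $C^\infty$ data show that none of these exponents can be raised. In particular, the order $\frac12$ occurs on every convex polyhedron.

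**Mathematics Subject Classification (2020):** 49M25, 49K20, 65N15, 65N30

**Keywords:** State constraints, boundary contact, regularity of multipliers, sharp error estimates

## 1 Introduction

We determine how fast the standard discretization of a state constrained control problem converges in three dimensions when the constraint may be active on the boundary. Let $\Omega\subset\mathbb R^3$ be a bounded convex domain with outer normal $\nu$. The operator $A=-\Delta+1$ maps $D(A)=\{v\in H^2(\Omega):\partial_\nu v=0\}$ isomorphically onto $L^2(\Omega)$, and we write $\mathcal G=A^{-1}$. Given $\alpha>0$, $y_0,u_0\in H^1(\Omega)$ and $b\in W^{2,\infty}(\Omega)$, the problem is

$$\min_{u\in L^2(\Omega)}\ \frac12\int_\Omega|y-y_0|^2+\frac\alpha2\int_\Omega|u-u_0|^2\quad\text{subject to } y=\mathcal Gu,\quad y\le b\ \text{ in }\bar\Omega. \tag{1.1}$$

It has a unique solution. For a Radon measure $\sigma$ on $\bar\Omega$, define $\mathcal G\sigma\in L^2(\Omega)$ by $\int_\Omega f\,\mathcal G\sigma=\int\mathcal Gf\,d\sigma$ for all $f\in L^2(\Omega)$. Since sufficiently negative constants are strictly feasible, the usual multiplier rule applies, see [6] and [8, Theorem 1.1].

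**Theorem 1.1.** *A control $u$ with $y=\mathcal Gu\le b$ is optimal if and only if there is a Radon measure $\mu\ge0$, supported in $\{y=b\}$, such that*

$$\alpha(u-u_0)+\mathcal G(y-y_0)+\mathcal G\mu=0. \tag{1.2}$$

The attainable accuracy depends on how strongly $\mu$ can concentrate. A Dirac mass gives $u$ a singularity $1/|x|$, which piecewise linear functions approximate only with order $\frac12$.

Deckelnick and Hinze [8] proved the order $\frac12-\epsilon$ for (1.1) on smooth domains; see also Meyer [14]. Higher orders are known in the presence of control bounds [15], or if the continuous and discrete controls are assumed to be uniformly bounded [12, Chapter 3]. Casas, Mateos and Vexler [7] showed for a Dirichlet problem that $\mu\in H^{-1}$ and deduced the rate $h|\log h|$. Their hypotheses keep the active set away from the boundary, as does the sign condition on $\partial_\nu b$ used for Neumann problems in [4]. Related methods are surveyed in [3]. To our knowledge, the exponent $\frac12$ has not been improved for (1.1) itself.

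Interior arguments compare $\Delta y$ with $\Delta b$ at contact points. This fails at a boundary contact point with $\partial_\nu b<0$. We use tangential second differences instead, together with the fact that the kernel of $-\mathcal G^2$ is convex up to a remainder governed by the boundary. Potential theoretic arguments of this kind go back to Frehse [11] and Caffarelli and Friedman [5] for interior obstacles, and to Schild [18] for thin obstacles. Regularity alone is not enough: for $y\in H^3$ the maximum norm estimates used in [8] lead only to the order $\frac34$. We therefore integrate a localized pointwise error bound against the discrete multiplier, whose energy is in turn controlled by the error.

We describe the boundary by an exponent $\beta\in[0,1]$. The value $\beta=1$ means that $\partial\Omega$ is $C^\infty$, a value $0<\beta<1$ means that it is $C^{1,\beta}$, and $\beta=0$ means that only convexity is assumed. The discretization is introduced in §2. In §3 we prove, for quasi-uniform meshes and with no assumption on the active set,

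$$\|u-u_h\|_{L^2}+\|y-y_h\|_{H^1}\le C|\log h|^{1/2}\begin{cases}h&\text{if }\beta=1,\\ h^{(1+\beta)/2}&\text{if }0\le\beta<1\text{ and }u_0\in L^\infty,\\ h&\text{if }\partial_\nu b=0\text{ and }u_0\in L^\infty.\end{cases}$$

In §4 we show that each exponent is optimal in its class, even for $C^\infty$ data. The last example there has a state in $H^3$ whose third derivatives have no higher integrability, so interior regularity of the type proved by Frehse [10] is optimal for this problem. Two estimates for Green's functions are deferred to §5.

## 2 Finite element discretization

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $a(v,w)=(\nabla v,\nabla w)+(v,w)$. Further,

$$B_r(x)=\{x'\in\bar\Omega:|x'-x|\le r\},\quad M_rF(x)=r^{-3/2}\|F\|_{L^2(B_r(x))},\quad \mathcal Dz=(\nabla z,D^2z),\quad \ell=|\log h|.$$

Radii and times range over a fixed bounded interval, and $h$ is small.

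Let $X_h$ be spanned by Lipschitz functions $\varphi_j$ associated with nodes $x_j\in\bar\Omega$, and put $I_hz=\sum_jz(x_j)\varphi_j$. We use only the following properties, with $\kappa\ge1$ independent of $h$.

**(A1)** We have $\varphi_j(x_i)=\delta_{ij}$, $\sum_j\varphi_j=1$, $\operatorname{supp}\varphi_j\subset B_{\kappa h}(x_j)$ and $|\nabla\varphi_j|\le\kappa/h$. Distinct nodes have distance at least $h/\kappa$, and $|v_h(x_j)|\le\kappa M_hv_h(x_j)$ for $v_h\in X_h$.

**(A2)** For each coordinate function $q$ we have $|\nabla(q-I_hq)|\le\kappa h$.

**(A3)** Every point of $\bar\Omega$ lies within distance $\delta_h:=\kappa h^{1+\beta}$ of a point at which all $\varphi_j$ are nonnegative.

These properties hold for linear elements on quasi-uniform meshes of polyhedra, and for the curved elements of [2] or [8] on smooth domains. On a $C^{1,\beta}$ domain one can mesh an inscribed polyhedron $\Omega_h$ and extend by $v_h(x)=v_h(\pi x)+D_hv_h(\pi x)\cdot(x-\pi x)$. Here $\pi$ is the radial retraction onto $\bar\Omega_h$ and $D_hv_h$ is a continuous, locally averaged gradient.

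From (A1), (A2) and polynomial approximation on the convex sets $B_r(x)$ we have the usual inverse and interpolation estimates:

$$\|F\|_{L^\infty(B_{\kappa h}(x))}\le CM_{Ch}F(x)\ \text{ for }F=v_h\text{ or }F=\nabla v_h,\qquad\|v_h\|_{H^1}\le Ch^{-1}\|v_h\|, \tag{2.1}$$

$$\|z-I_hz\|_{L^\infty(B_{\kappa h}(x))}+hM_h(\nabla(z-I_hz))(x)\le Ch^2M_{Ch}(\mathcal Dz)(x), \tag{2.2}$$

$$\|z-I_hz\|_{L^\infty}+h\|\nabla(z-I_hz)\|_{L^\infty}\le Ch^{1+\gamma}\|z\|_{C^{1,\gamma}},\qquad0<\gamma\le1. \tag{2.3}$$

Let $P_h$ and $R_h$ be the orthogonal projections onto $X_h$ for $(\cdot,\cdot)$ and $a$. Céa's lemma and duality give

$$\|z-P_hz\|\le\|z-R_hz\|\le Ch\|z-R_hz\|_{H^1}\le Ch^k\|z\|_{H^k},\qquad k=1,2. \tag{2.4}$$

For a function or measure $\sigma$, define $\mathcal G_h\sigma\in X_h$ by $a(\mathcal G_h\sigma,v_h)=\int v_h\,d\sigma$ for all $v_h\in X_h$. Thus $\mathcal G_h=R_h\mathcal G$ on $L^2(\Omega)$. The scheme of [8] is

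$$\min_{v\in L^2(\Omega)}\ \frac12\|\mathcal G_hv-P_hy_0\|^2+\frac\alpha2\|v-P_hu_0\|^2\quad\text{subject to }(\mathcal G_hv)(x_j)\le b(x_j)\text{ for all }j. \tag{2.5}$$

**Lemma 2.1** ([8, §2]). *Problem (2.5) has a unique solution $u_h$, which belongs to $X_h$. With $y_h=\mathcal G_hu_h$ there is a measure $\mu_h\ge0$, supported in the nodes where $y_h=b$, such that*

$$\alpha(u_h-P_hu_0)+\mathcal G_h(y_h-y_0)+\mathcal G_h\mu_h=0,\qquad\mu_h(\bar\Omega)\le C. \tag{2.6}$$

*Proof.* The equation is the multiplier rule. Comparison with the admissible constant $\min b$ bounds $\|u_h\|$. Integrating the equation and using $\mathcal G_h1=1$ then bounds the mass. ∎

## 3 Error analysis

We need two known facts about convex domains. First, the kernel $H_t$ of $e^{-tA}$ satisfies [16, 19]

$$ct^{-3/2}e^{-C|x-\xi|^2/t}\le H_t(x,\xi),\qquad H_t(x,\xi)+t^{1/2}|\nabla_xH_t(x,\xi)|\le Ct^{-3/2}e^{-c|x-\xi|^2/t}. \tag{3.1}$$

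For large times, $H_t$ and $\nabla_xH_t$ decay exponentially. Hence $G_r=\int_{r^2}^\infty H_t\,dt$ and the Green's function $G=G_0$ obey

$$\frac c{r+|x-\xi|}\le G_r(x,\xi)\le\frac C{r+|x-\xi|},\qquad|\nabla_xG(x,\xi)|\le\frac C{|x-\xi|^2}. \tag{3.2}$$

Second, $\|V\|_{H^1}\le C(\|V\|+\|\operatorname{div}V\|+\|\operatorname{curl}V\|)$ whenever $V\cdot\nu=0$, see [1, Theorem 2.17]. With $V=\omega\nabla z$, $\omega$ smooth and $z\in D(A)$, this gives

$$\|\omega\mathcal Dz\|\le C\big(\|\omega\Delta z\|+\|(|\omega|+|\nabla\omega|)\nabla z\|\big),\qquad M_r(\mathcal Dz)\le C\big(M_{2r}(\Delta z)+r^{-1}M_{2r}(\nabla z)\big). \tag{3.3}$$

We measure the concentration of a measure $\sigma$ by its energy at scale $r$,

$$[\sigma]_r^2:=\iint G_r\,d\sigma\,d\sigma=\|A^{1/2}e^{-r^2A/2}\mathcal G\sigma\|^2.$$

As $r\downarrow0$, $[\sigma]_r$ increases to $[\sigma]_0=\|\mathcal G\sigma\|_{H^1}\in[0,\infty]$. By the spectral theorem,

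$$[\sigma]_r\le r^{-1}\|\mathcal G\sigma-v\|+\|v\|_{H^1}\qquad\text{for all }v\in H^1(\Omega). \tag{3.4}$$

**Lemma 3.1.** *If $\sigma\ge0$, then $\displaystyle\int M_rF\,d\sigma\le C[\sigma]_r\min\{\|F\|_{H^1},\,r^{-1}\|F\|\}$.*

*Proof.* Extend $F$ to $\mathbb R^3$ by an operator bounded in $L^2$ and in $H^1$, and set

$$W(x)=r^{-3/2}\Big(\int_{|\zeta|<2r}|F(x+\zeta)|^2d\zeta\Big)^{1/2}.$$

The triangle inequality and Fubini's theorem give $\|W\|_{L^2(\mathbb R^3)}\le C\|F\|$ and $\|\nabla W\|_{L^2(\mathbb R^3)}\le C\|F\|_{H^1}$.

Let $\sigma_r$ be the convolution of $\sigma$ with the normalized indicator of the Euclidean ball of radius $r$. Since $M_rF(x)\le W(x')$ for $|x-x'|\le r$, we have $\int M_rF\,d\sigma\le\int_{\mathbb R^3}W\sigma_r$. Moreover,

$$r^2\int\sigma_r^2+\iint\frac{\sigma_r(x)\sigma_r(\xi)}{4\pi|x-\xi|}\,dx\,d\xi\le C\iint\frac{d\sigma(x)\,d\sigma(\xi)}{r+|x-\xi|}\le C[\sigma]_r^2.$$

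The second term on the left is the squared norm of $\sigma_r$ in the dual of $\dot H^1(\mathbb R^3)$. Both bounds follow. ∎

**Lemma 3.2.** *If $\sigma\ge0$ and $v_h\in X_h$, then*

$$\|(\mathcal G-\mathcal G_h)\sigma\|\le Ch[\sigma]_h,\qquad\|v_h\|_{H^1}\le C\big([\sigma]_h+h^{-1}\|\mathcal G\sigma-v_h\|\big).$$

*Proof.* For $z=\mathcal Gf$, (2.1) and (2.2) imply $|z-R_hz|\le CM_{Ch}(z-R_hz)+Ch^2M_{Ch}(\mathcal Dz)$. By Lemma 3.1 and (2.4),

$$((\mathcal G-\mathcal G_h)\sigma,f)=\int(z-R_hz)\,d\sigma\le Ch[\sigma]_h\|f\|.$$

Similarly, $\|\mathcal G_h\sigma\|_{H^1}^2=\int\mathcal G_h\sigma\,d\sigma\le C[\sigma]_h\|\mathcal G_h\sigma\|_{H^1}$. It remains to apply the inverse estimate to $v_h-\mathcal G_h\sigma$. ∎

From now on $E=\|u-u_h\|$.

**Lemma 3.3.** *Put $\eta_h(x)=\max_{B_{\delta_h}(x)}(b-R_hy)$. Then*

$$\frac\alpha2E^2\le Ch^2\big(1+[\mu]_h^2\big)+\int(R_hy-b)\,d\mu_h+\int\eta_h\,d\mu, \tag{3.5}$$

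$$\|\mathcal G(\mu-\mu_h)\|\le C\big(E+h+h[\mu]_h\big). \tag{3.6}$$

*Proof.* Let $e=u-u_h$ and $w_h=\mathcal G_he=R_hy-y_h$. Subtracting (2.6) from (1.2) gives

$$\alpha e+\mathcal G_hw_h+\mathcal G_h(\mu-\mu_h)=\alpha(u_0-P_hu_0)-(\mathcal G-\mathcal G_h)(y-y_0+\mu)-\mathcal G_h(y-R_hy). \tag{3.7}$$

By (2.4) and Lemma 3.2, the right hand side has norm at most $Ch(1+[\mu]_h)$. Testing with $e$ yields

$$\alpha E^2\le Ch(1+[\mu]_h)E+\int w_h\,d\mu_h-\int w_h\,d\mu.$$

On $\operatorname{supp}\mu_h$ we have $w_h=R_hy-b$. For any $x$, let $x'$ be the point provided by (A3). Then $y_h(x')\le I_hb(x')\le b(x')+Ch^2$, so that by (2.1)

$$-w_h(x)\le\eta_h(x)+Ch^2+ChM_{Ch}(\nabla w_h)(x).$$

Split $\nabla w_h=\nabla\mathcal Ge+\nabla(w_h-\mathcal Ge)$. Use the first bound of Lemma 3.1 for the first summand and the second bound for the other. This gives $\int M_{Ch}(\nabla w_h)\,d\mu\le C[\mu]_hE$, and (3.5) follows from Young's inequality.

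Write $\Lambda=E+h+h[\mu]_h$. By (3.7) and Lemma 3.2, $\|\mathcal G\mu-\mathcal G_h\mu_h\|\le C\Lambda$, and therefore $\|\mathcal G_h\mu_h\|_{H^1}\le C\Lambda/h$. As $\mu_h$ lives on the nodes, we have for $z=\mathcal Gf$

$$((\mathcal G-\mathcal G_h)\mu_h,f)=\int(I_hz-R_hz)\,d\mu_h=a(\mathcal G_h\mu_h,I_hz-R_hz)\le C\Lambda\|f\|.$$

This proves (3.6). ∎

In what follows, $\sum_r$ runs over the $O(\ell)$ radii $r=h,2h,4h,\dots$ not exceeding $2\operatorname{diam}\Omega$.

**Lemma 3.4.** *For $z\in H^2(\Omega)$ and $x\in\bar\Omega$,*

$$\|z-R_hz\|_{L^\infty(B_{\kappa h}(x))}\le Ch^2\sum_rM_r(\mathcal Dz)(x).$$

*For $z\in C^{1,\gamma}(\bar\Omega)$ with $0<\gamma\le1$ we have $\|z-R_hz\|_{L^\infty}\le Ch^{1+\gamma}\ell\,\|z\|_{C^{1,\gamma}}$.*

*Proof.* By (2.2) and (2.3) it suffices to estimate the error at nodes $x_i\in B_{2\kappa h}(x)$. By (A1) there is a function $\tilde\delta$, supported in $B_h(x_i)$, with $\|\tilde\delta\|\le\kappa h^{-3/2}$ and $(\tilde\delta,v_h)=v_h(x_i)$ on $X_h$. With $g=\mathcal G\tilde\delta$,

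$$(R_hz-z)(x_i)=a(z-I_hz,R_hg-g)+(z-I_hz,\tilde\delta).$$

Decompose $\Omega$ into dyadic annuli around $x_i$. By Lemma 5.1, the modulus of the right hand side is at most

$$Ch\sum_rr^{-3/2}\|z-I_hz\|_{H^1(B_r(x_i))}+C\|z-I_hz\|_{L^\infty(B_h(x_i))}.$$

Now insert (2.2) or (2.3). ∎

We next establish the regularity of the solution up to the boundary.

**Theorem 3.5.**

*(a) If $\beta=1$, then $[\mu]_0<\infty$, $u\in H^1(\Omega)$ and $y\in H^3(\Omega)$.*

*(b) If $0<\beta<1$ and $u_0\in L^\infty(\Omega)$, then $[\mu]_t^2\le Ct^{\beta-1}$ and $y\in C^{1,\beta}(\bar\Omega)$.*

*(c) If $\partial_\nu b=0$ and $u_0\in L^\infty(\Omega)$, then for every $\beta$ we have $[\mu]_0<\infty$, $u\in H^1(\Omega)\cap L^\infty(\Omega)$, and $\sqrt{b-y}$ is Lipschitz continuous.*

*Proof.* Let $K$ be the kernel of $\mathcal G^2$. By (1.2),

$$\alpha y=z-\int K(\cdot,\xi)\,d\mu(\xi),\qquad z=\mathcal G\big(\alpha u_0-\mathcal G(y-y_0)\big). \tag{3.8}$$

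Suppose first that $\beta>0$. Fix $x\in\operatorname{supp}\mu$ and a small $t>0$. Choose orthonormal vectors $e_1,e_2$ tangent to $\partial\Omega$ at a boundary point nearest to $x$. The points $x\pm te_i$ are within distance $Ct^{1+\beta}$ of $\bar\Omega$. Let $x_i^\pm\in B_t(x)$ be their projections onto $\bar\Omega$, and set

$$Sv=\sum_{i=1}^2\big(v(x_i^+)+v(x_i^-)-2v(x)\big).$$

Since $y\le b$ with equality at $x$, we have $Sy\le Sb\le Ct^{1+\beta}$.

For every $\zeta\in\mathbb R^3$,

$$\sum_{i=1}^2\big(|\zeta+te_i|+|\zeta-te_i|-2|\zeta|\big)\ge\frac{t^2}{2(t+|\zeta|)}.$$

Indeed, both summands are nonnegative. For one index we have $2(\zeta\cdot e_i)^2\le|\zeta|^2$, and then $(|\zeta+te_i|+|\zeta-te_i|)^2\ge4|\zeta|^2+2t^2$.

With $\rho=|x-\xi|$, the representation of $K$ in Lemma 5.2 now gives

$$-8\pi\,SK(\cdot,\xi)\ge\frac{t^2}{2(t+\rho)}-Ct^{1+\beta}-|Sr_\xi|.$$

If $\beta<1$, then $|Sr_\xi|\le Ct^{1+\beta}$. If $\beta=1$, we use the bound on $D^2r_\xi$ for $\rho\ge2t$ and the $C^{1,1/2}$ bound otherwise, obtaining

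$$|Sr_\xi|\le Ct^2(t+\rho)^{-2/3}\le\frac{t^2}{4(t+\rho)}+Ct^2.$$

Applying $S$ to (3.8), we arrive in both cases at

$$\int\frac{d\mu(\xi)}{t+|x-\xi|}\le Ct^{\beta-1}+Ct^{-2}|Sz|,\qquad x\in\operatorname{supp}\mu. \tag{3.9}$$

(a) Here $z\in H^3(\Omega)\subset C^1(\bar\Omega)$. Approximation by an affine function on $B_t(x)$ shows that $|Sz|\le Ct^2(1+M_t(D^2z)(x))$. Integrate (3.9) with respect to $\mu$ and use Lemma 3.1. The result is $[\mu]_t^2\le C+C[\mu]_t$, uniformly in $t$. Hence $\mathcal G\mu\in H^1(\Omega)$, and the rest follows from (1.2) and elliptic regularity.

(b) Now $z\in C^{1,\beta}(\bar\Omega)$ by Lemma 5.2, so the right hand side of (3.9) is at most $Ct^{\beta-1}$. This bounds $[\mu]_t^2$. The bound extends to every $x\in\bar\Omega$, because a nearest point $\hat x\in\operatorname{supp}\mu$ satisfies $|\hat x-\xi|\le2|x-\xi|$ for $\xi\in\operatorname{supp}\mu$. In particular $\mu$ has no atoms. We may therefore differentiate (3.8) under the integral, and (5.2) gives $y\in C^{1,\beta}(\bar\Omega)$.

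(c) This is a semigroup version of the interior comparison of Laplacians used in [5, 7]. The function $w=b-y\ge0$ belongs to $D(A)$, and $\alpha Aw=\mathcal G\mu+f$ with $f\in L^\infty(\Omega)$. We have

$$w=e^{-tA}w+\int_0^te^{-sA}Aw\,ds\qquad\text{in }C^0(\bar\Omega). \tag{3.10}$$

At $x\in\operatorname{supp}\mu$ the left hand side vanishes and $e^{-tA}w\ge0$. Since $e^{-sA}\mathcal G\mu=\int G_{\sqrt s}(\cdot,\xi)\,d\mu(\xi)$ decreases in $s$, we get $\int G_{\sqrt t}(x,\xi)\,d\mu(\xi)\le\|f\|_{L^\infty}$. Let $t\to0$ and use (3.2) and the nearest point argument again. This shows that $\mathcal G\mu$ is bounded and that $[\mu]_0<\infty$, which gives the assertion on $u$.

Thus $Aw\in L^\infty(\Omega)$. By (3.1), $|\nabla_xH_t|\le Ct^{-1/2}H_{Ct}$. Using (3.10) twice,

$$|\nabla w|\le Ct^{-1/2}e^{-CtA}w+Ct^{1/2}\le C\big(t^{-1/2}w+t^{1/2}\big).$$

Minimizing over $t$ gives $|\nabla w|\le C\sqrt w$. ∎

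We can now prove the main error estimate.

**Theorem 3.6.** *Let $\Omega\subset\mathbb R^3$ be bounded and convex, let $y_0,u_0\in H^1(\Omega)$ and $b\in W^{2,\infty}(\Omega)$, and assume (A1)–(A3). Then*

$$\|u-u_h\|+\|y-y_h\|_{H^1}\le Ch^s|\log h|^{1/2}$$

*in each of the following cases:*

*(a) $s=1$, if $\partial\Omega$ is smooth ($\beta=1$);*

*(b) $s=\frac{1+\beta}2$, if $0\le\beta<1$ and $u_0\in L^\infty(\Omega)$;*

*(c) $s=1$ for any $\beta$, if $u_0\in L^\infty(\Omega)$ and $\partial_\nu b=0$, in particular if $u_0\in L^\infty(\Omega)$ and $b$ is constant.*

*Proof.* Since $\|y-y_h\|_{H^1}\le\|y-R_hy\|_{H^1}+E\le Ch+E$, it suffices to estimate $E$. We use (3.5), recalling that $y\le b$ everywhere and $y=b$ on $\operatorname{supp}\mu$.

(a) By Theorem 3.5, $\mathcal Dy\in H^1(\Omega)$ and $[\mu]_r\le C$ for all $r$. From (3.4) with $v=\mathcal G\mu$ and from (3.6),

$$[\mu_h]_r\le C+Cr^{-1}(E+h).$$

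Lemmas 3.4 and 3.1 therefore give

$$\int(R_hy-b)\,d\mu_h\le\int|y-R_hy|\,d\mu_h\le Ch^2\sum_r[\mu_h]_r\le Ch^2\ell+ChE.$$

As $b-y$ is Lipschitz, the same lemmas give

$$\int\eta_h\,d\mu\le C\delta_h+Ch^2\sum_r[\mu]_r\le Ch^2\ell.$$

Hence $E^2\le Ch^2\ell+ChE$, which is the claim.

(b) For $\beta>0$, Theorem 3.5 and Lemma 3.4 show that $[\mu]_h^2\le Ch^{\beta-1}$ and that

$$R_hy-b\le Ch^{1+\beta}\ell\ \text{ in }\bar\Omega,\qquad\eta_h\le Ch^{1+\beta}\ell\ \text{ on }\operatorname{supp}\mu.$$

Together with the mass bound in (2.6), this proves the assertion.

These three bounds also hold for $\beta=0$. The first is immediate from (3.2), which also implies $|\nabla_xK(x,\xi)|\le C(1+|\log|x-\xi||)$. By Minkowski's inequality, (1.2) and (3.8), we obtain $M_r(\Delta y)\le C/r$ and $M_r(\nabla y)\le C\ell$ for $r\ge h$. Then (3.3) gives $M_r(\mathcal Dy)\le C\ell/r$. Consequently $\|y-R_hy\|_{L^\infty}\le Ch\ell$ by Lemma 3.4. By the Sobolev embedding, the oscillation of $y$ on any $B_{\kappa h}(x)$ is also at most $Ch\ell$.

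(c) Let $w=b-y$. Theorem 3.5(c) and (3.3) imply $M_r(\mathcal Dy)(x)\le C(1+r^{-1}\sqrt{w(x)})$. By Lemma 3.4,

$$\|y-R_hy\|_{L^\infty(B_{\kappa h}(x))}\le Ch^2\ell+Ch\sqrt{w(x)}.$$

It follows that $R_hy-b\le Ch^2\ell+Ch\sqrt w-w\le Ch^2\ell$ everywhere. For $x\in\operatorname{supp}\mu$ we have $w(x)=0$ and $w\le Ch^2$ on $B_{\kappa h}(x)$, so $\eta_h(x)\le Ch^2\ell$. Since $[\mu]_h\le C$, (3.5) gives $E^2\le Ch^2\ell$. ∎

**Corollary 3.7.** *In cases (a) and (c) of Theorem 3.6,*

$$\|u_h\|_{H^1}\le C|\log h|^{1/2},\qquad\Big|\int v\,d(\mu-\mu_h)\Big|\le Ch|\log h|^{1/2}\|v\|_{H^2}\quad\text{for all }v\in D(A).$$

*Proof.* For the first bound apply the inverse estimate to $u_h-R_hu$ and use (2.4). The second follows from (3.6). ∎

**Remark 3.8.** As in [8], the discrete problem is posed on $\Omega$ itself with exact integration. The next section shows that the powers of $h$ in Theorem 3.6 are optimal. We make no such claim for the logarithm.

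## 4 Examples

Write $d_h(v)=\inf_{v_h\in X_h}\|v-v_h\|$, so that $\|u-u_h\|\ge d_h(u)$. This section uses only (A1) and (A2). Its conclusions therefore also hold for Lagrange elements of any fixed degree on quasi-uniform meshes.

**Theorem 4.1.** *In each of the following statements, let $X_h$, $h\to0$, be any sequence of spaces on the domain in question satisfying (A1) and (A2).*

*(a) On every convex polyhedron there are an affine $b$ and a constant $y_0=u_0$ such that $d_h(u)\ge ch^{1/2}$.*

*(b) For $0<\beta<1$ there are a convex $C^{1,\beta}$ domain and an affine $b$ with the following property. For every $\epsilon>0$ and every sufficiently small constant $y_0=u_0>0$, we have $d_h(u)\ge ch^{(1+\beta)/2+\epsilon}$.*

*(c) On every bounded convex domain, with $b=u_0=0$, there is $y_0\in C_c^\infty(\Omega)$, depending on the sequence of mesh sizes, such that $u\notin W^{1,q}(\Omega)$ for all $q>2$ and $\limsup_{h\to0}h^{-1-\epsilon}d_h(u)=\infty$ for all $\epsilon>0$.*

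The three parts are proved in Examples 4.2–4.4. In all of them $\alpha u+\mathcal G\mu\in H^2(\Omega)$, so that $\alpha d_h(u)=d_h(\mathcal G\mu)+O(h^2)$. By (3.4) and Lemma 3.2,

$$[\mu]_t\le Ct^{-1}d_h(\mathcal G\mu)+C[\mu]_h,\qquad0<t\le h. \tag{4.1}$$

We shall also use that if $\min b=0$ and $y_0=u_0=\vartheta>0$ is constant, then

$$\|y\|_{H^2}\le C\vartheta,\qquad c\vartheta\le\mu(\bar\Omega)\le C\vartheta, \tag{4.2}$$

with constants independent of $\vartheta$. The upper bounds follow by comparison with the control $0$ and by integrating (1.2). For the lower bound, test (1.2) with $u-\vartheta$ to get $\alpha\|u-\vartheta\|\le\|\mathcal G\mu\|\le C\mu(\bar\Omega)$, and note that $\vartheta\le\|y-\vartheta\|_{L^\infty}\le C\|u-\vartheta\|$. By (4.2), the active set approaches $\{b=0\}$ as $\vartheta\to0$.

**Example 4.2 (a vertex).** Let $0$ be a vertex of the convex polyhedron $\Omega$, with solid angle $\omega_0$. Choose a linear $b$ with $b(x)\ge c|x|$ on $\bar\Omega$. Let $\chi$ be a radial cut-off function with small support, equal to $1$ near $0$.

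Near the vertex $\Omega$ is a cone, so $k=\chi e^{-|x|}/(2\omega_0)$ belongs to $D(A)$. Since $Ak=e^{-|x|}/(\omega_0|x|)$ near $0$, Green's formula gives $Ak=\mathcal G(\delta_0+f)$ with $f$ bounded. Thus $K(\cdot,0)=k-\mathcal G^2f$ is Lipschitz by (3.2). The same is then true of

$$\Gamma=(\alpha+\mathcal G^2)^{-1}K(\cdot,0),\qquad\text{which solves}\quad\alpha A\Gamma+\mathcal G\Gamma=\mathcal G\delta_0.$$

Testing with $A\Gamma$ shows that $\Gamma(0)=\alpha\|A\Gamma\|^2+\|\Gamma\|^2>0$. Put

$$y=\vartheta\Big(1-\frac\Gamma{\Gamma(0)}\Big),\qquad u=Ay,\qquad\mu=\frac\vartheta{\Gamma(0)}\,\delta_0.$$

Then (1.2) holds with $y_0=u_0=\vartheta$. Moreover $y(0)=b(0)$, and $y\le C\vartheta|x|\le b$ for small $\vartheta$. So $u$ is optimal. As $[\mu]_t$ is comparable to $t^{-1/2}$, (4.1) with $t$ a small multiple of $h$ proves (a).

**Example 4.3 (a Cantor set of curvature).** Let $0<\beta<1$. Consider the Cantor set obtained from a unit interval by repeatedly keeping the two end intervals of relative length $2^{-1/\beta}$. Its natural probability measure $m$ satisfies $m(I)=|I|^\beta=2^{-n}$ for the construction intervals $I$ of generation $n$, and $m(J)\le C|J|^\beta$ for every interval $J$.

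The distribution function of $m$ takes the value $\frac13$ at exactly one point, which we move to $0$. Define $\phi$ by $\phi(0)=0$ and $\phi'(s)=m((-\infty,s])-\frac13$. Let

$$\Phi(x_1,x_2)=\phi(x_1)+L|x_2|^{1+\beta},\qquad\Omega=\{x:\Phi(x_1,x_2)+(x_3-1)_+^2<x_3\}.$$

This is a bounded convex $C^{1,\beta}$ domain whose boundary for $x_3\le1$ is the graph of $\Phi$. Take $b=x_3$ and $y_0=u_0=\vartheta$. Below, $C_*$ depends only on $\beta$, while $c_L$ and $C_L$ may depend on $L$ and $\alpha$ but not on $\vartheta$. We always take $\vartheta$ small in terms of $L$ and $\alpha$.

*Step 1: the multiplier lives on a curve.* By (3.8), (4.2) and Lemma 5.2, $|\nabla y|\le C_L\vartheta\le\frac12$. Hence $y-b$ has no interior maximum. The active set thus lies on the graph of $\Phi$, and it shrinks to the origin as $\vartheta\to0$. With $\tilde\mu=\mu/(2\pi\alpha)$, Lemma 5.2 gives

$$y=V+r,\qquad V(x)=\frac12\int|x-\xi|\,d\tilde\mu(\xi),\qquad\|r\|_{C^{1,\beta}}\le C_L\vartheta. \tag{4.3}$$

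For $x\in\operatorname{supp}\mu$ and $t\le\frac12$, put $x^\pm=(x_1\pm t,x_2,\Phi(x_1\pm t,x_2))$ and $Sv=v(x^+)+v(x^-)-2v(x)$. Then $|x^++x^--2x|\le C_*t^{1+\beta}$. Thus $Sy\le Sb\le C_*t^{1+\beta}$ and $|Sr|\le C_L\vartheta t^{1+\beta}$.

On the other hand, $S|\cdot-\xi|\ge-C_*t^{1+\beta}$ for every $\xi$, and $S|\cdot-\xi|\ge t$ if $|x-\xi|\le t/2$. As the total mass is small, we conclude that

$$\tilde\mu(B_t(x))\le C_*t^\beta\qquad\text{for all }x\text{ and }t. \tag{4.4}$$

For $t=|x-x'|$ this implies

$$|\nabla V(x)-\nabla V(x')|\le C_*\int\frac{t\,d\tilde\mu(\xi)}{t+|x-\xi|}\le C_*t^\beta.$$

So the $C^\beta$ seminorm of $\nabla y$ is bounded independently of $L$. By uniqueness $y$ is even in $x_2$, and therefore $|\partial_2y|\le C_*|x_2|^\beta$.

At an active point the tangential derivatives of $y-b$ vanish, which gives

$$|\partial_2y|=|1-\partial_3y|\,|\partial_2\Phi|\ge\tfrac12L|x_2|^\beta.$$

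Fix $L>2C_*$. Then every active point lies on the curve $\gamma(s)=(s,0,\phi(s))$. From now on we regard $\tilde\mu$ as a measure in the variable $s$, with support $\Sigma$.

*Step 2: the multiplier follows the curvature.* On $\Sigma$ we have $\phi'=(y\circ\gamma)'$. In particular, $|\phi'|\le C_L\vartheta$ on the convex hull $H_0$ of $\Sigma$. Moreover,

$$(V\circ\gamma)'(s)=\frac12\int\operatorname{sgn}(s-\tau)\,Q(s,\tau)\,d\tilde\mu(\tau),\qquad Q=\frac{1+q\phi'(s)}{\sqrt{1+q^2}},\quad q=\frac{\phi(s)-\phi(\tau)}{s-\tau}.$$

The functions $Q(\cdot,\tau)$ are uniformly $C^\beta$, and $|Q-1|\le C_L\vartheta$ on $H_0\times H_0$. Subtract the identities $\phi'=(y\circ\gamma)'$ at two points of $\Sigma$ and use (4.2)–(4.4). With $\theta=C_L\vartheta$ we obtain

$$|\tilde\mu(H)-m(H)|\le\theta|H|^\beta\qquad\text{for every interval }H\text{ with endpoints in }\Sigma. \tag{4.5}$$

For an arbitrary closed interval $J$, passing to the convex hull of $J\cap\Sigma$ gives $\tilde\mu(J)\le m(J)+\theta|J|^\beta$. Neither measure has atoms, so we may apply this to the two components of $H\setminus I$. Hence

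$$\tilde\mu(I)\ge m(I)-3\theta|H|^\beta\qquad\text{for every interval }I\subset H,\ H\text{ as in (4.5)}. \tag{4.6}$$

*Step 3: counting.* Call a construction interval $I$ good if $\tilde\mu(I)\ge\frac12m(I)$. Since $|H_0|\to0$ as $\vartheta\to0$, (4.2) and (4.5) give $m(H_0)\ge c_L\vartheta$. The interval $H_0$ contains a construction interval $I_0$ with $m(I_0)\ge\frac14m(H_0)$. By (4.6), $I_0$ is good for small $\vartheta$.

Fix $k\ge4$ with $\beta':=\beta(1+2/k)<1$, and take $\vartheta$ so small that $6\theta\le2^{-k}$. Let $I$ be good and let $H$ be the convex hull of $I\cap\Sigma$. By (4.5), $m(H)\ge(\frac12-\theta)m(I)$. So $H$ contains at least $(\frac12-\theta)2^k-2\ge2^{k-2}$ of the descendants of $I$ that are $k$ generations later. All of these are good by (4.6).

After $j$ steps we have $2^{(k-2)j}$ good intervals of length $t_j=|I_0|2^{-kj/\beta}$. Therefore

$$[\mu]_{t_j}^2\ge c\,2^{(k-2)j}t_j^{2\beta-1}\ge c\,t_j^{\beta'-1}.$$

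By monotonicity, $[\mu]_t^2\ge ct^{\beta'-1}$ for all small $t$, whereas $[\mu]_h^2\le Ch^{\beta-1}$ by Theorem 3.5. In (4.1) take $t$ to be a small multiple of $h^{(1-\beta)/(1-\beta')}$. This yields

$$d_h(\mathcal G\mu)\ge ch^{\frac{1+\beta'}2\cdot\frac{1-\beta}{1-\beta'}}.$$

The exponent tends to $\frac{1+\beta}2$ as $k\to\infty$, which proves (b).

**Example 4.4 (thin rings).** Small contact sets were used in [5] to rule out a priori moduli of continuity for second derivatives in the planar obstacle problem. Here we use thin rings and superpose them.

First consider (1.1) on a ball $B$ with centre $0$ and radius $R$, with

$$b=(x_1^2+x_2^2-R^2/4)^2+x_3^2,\qquad y_0=u_0=\vartheta.$$

For small $\vartheta$ the active set is close to the circle $\{b=0\}$. The solution is invariant under rotations about the $x_3$-axis, and we may take $\mu$ invariant as well. So $\mu$ is a superposition of uniform measures on circles of radius close to $R/2$, and (4.2) gives

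$$\int\frac{d\mu(\xi)}{t+|x-\xi|}\le C\vartheta|\log t|,\qquad 0<t\le\tfrac12.$$

By (3.8) and (5.2), $|\nabla y(x)-\nabla y(x')|\le C\vartheta t|\log t|$ for $t=|x-x'|$. If $x$ and $x'$ are active points in the same meridian half-plane, the left hand side equals $|\nabla b(x)-\nabla b(x')|\ge ct$. Hence $t\le e^{-c/\vartheta}$. For every small $\rho$ we can thus choose $\vartheta$ so that $\mu$ is supported within distance $\rho$ of a circle and has mass at least $c/|\log\rho|$.

Fix $0\le\chi\in C_c^\infty(B)$ with $\chi=1$ near $\{b=0\}$, and let $w=\chi(b-y)$. Then

$$w\ge0,\qquad w=0\ \text{ on }\operatorname{supp}\mu,\qquad(\alpha A^2+1)w=\mu+f$$

in the sense of distributions. By interior regularity away from the circle, $f\in C_c^\infty(B)$, and each of its $C^n$ norms is bounded independently of $\rho$.

Now carry out this construction in disjoint balls $B^k$ contained in a compact subset of $\Omega$. Choose $c_k>0$ such that

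$$c_k\big(\|f_k\|_{C^k}+\|w_k\|_{H^2}+\mu_k(B^k)\big)\le2^{-k}$$

for all small values of $\rho_k$. Then take $\rho_k=h_k^{1+1/k}$, where the mesh size $h_k\to0$ is so small that $c_k\mu_k(B^k)\ge kh_k^{1/k}$. Set

$$y=-\sum_kc_kw_k,\qquad u=Ay,\qquad\mu=\sum_kc_k\mu_k,\qquad y_0=-\sum_kc_kf_k\in C_c^\infty(\Omega).$$

By Theorem 1.1, $u$ is optimal for $b=u_0=0$. By Theorem 3.5(c), $[\mu]_0<\infty$.

Let $U_k$ be the tube of radius $2\rho_k$ around the $k$-th circle. Choose $0\le\psi_k\in C_c^\infty(U_k)$ with $\psi_k=1$ on $\operatorname{supp}\mu_k$ and $\|D^n\psi_k\|\le C\rho_k^{1-n}$ for $n\le2$. For any $v\in H^1(\Omega)$,

$$kh_k^{1/k}\le\int\psi_k\,d\mu=(\mathcal G\mu-v,A\psi_k)+a(v,\psi_k)\le C\rho_k^{-1}\|\mathcal G\mu-v\|+C\|v\|_{H^1(U_k)}. \tag{4.7}$$

If $u\in W^{1,q}(\Omega)$ with $2<q\le6$, then $v=\mathcal G\mu$ and Hölder's inequality give $kh_k^{1/k}\le C\rho_k^{1-2/q}$. This is false for large $k$.

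Finally, let $h=h_k$ and $v=P_h\mathcal G\mu$. Since $|U_k\cap B_h(x)|\le C\rho_k^2h$, (2.1) and Lemma 3.2 imply

$$\|v\|_{H^1(U_k)}\le C\frac{\rho_k}h\|v\|_{H^1}\le Ch^{1/k}+C\rho_k^{-1}d_h(\mathcal G\mu).$$

By (4.7), $d_{h_k}(\mathcal G\mu)\ge h_k^{1+2/k}$ for large $k$. This proves (c) and completes the proof of Theorem 4.1. ∎

## 5 Appendix

The first lemma uses the dyadic technique of pointwise error analysis, see [17]. A related localized bound for the Dirichlet problem is proved in [9].

**Lemma 5.1.** *Let $g=\mathcal G\tilde\delta$, where $\tilde\delta$ is supported in $B_h(x_i)$ and $\|\tilde\delta\|\le\kappa h^{-3/2}$. Then for all $r\ge0$,*

$$\|g-R_hg\|_{H^1(\Omega\setminus B_r(x_i))}\le Ch(h+r)^{-3/2}.$$

*Proof.* All balls are centred at $x_i$. Let $e=g-R_hg$ and $d=\Lambda h$, with a large $\Lambda$ to be fixed. Define

$$N=\sup_{r\ge0}\,(r+d)^{3/2}\|e\|_{H^1(\Omega\setminus B_r)}.$$

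Since $\|e\|_{H^1}\le Ch^{-1/2}$, radii $r\le d$ contribute at most $C\Lambda^{3/2}h$. Let $d\le r\le\operatorname{diam}\Omega$ and $D=B_{2r}\setminus B_{r/4}$.

Take $f$ supported in $D$ with $\|f\|=1$, and put $z=\mathcal Gf$. By (3.2), $|z|+|\nabla z|\le Cr^{-1/2}$ on $B_{r/8}$. Thus (3.3) gives $\|\mathcal Dz\|_{L^2(B_s)}\le C(s/r)^{1/2}$ for $s\le r/16$. For larger $s$ this bound follows from global $H^2$ regularity. Splitting $\Omega$ into $B_d$ and dyadic annuli, we find

$$(e,f)=a(e,z-I_hz)\le C\sum_{s=d,2d,4d,\dots}Ns^{-3/2}\,h\,(s/r)^{1/2}\le C\Lambda^{-1}Nr^{-1/2}.$$

Hence $\|e\|_{L^2(D)}\le C\Lambda^{-1}Nr^{-1/2}$.

Next, (3.2) and (3.3) give $\|\mathcal Dg\|_{L^2(\Omega\setminus B_{r/8})}\le Cr^{-3/2}$. Write $e=\zeta+v_h$ with $\zeta=g-I_hg$. Then

$$\|\zeta\|_{H^1(\Omega\setminus B_{r/4})}+r^{-1}\|\zeta\|_{L^2(D)}\le Chr^{-3/2}.$$

Let $0\le\omega\le1$ vanish on $B_{r/2}$, equal $1$ outside $B_r$, and satisfy $|\nabla\omega|\le C/r$. By (A1), the function

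$$\omega v_h-I_h(\omega v_h)=\sum_j\big(\omega-\omega(x_j)\big)v_h(x_j)\varphi_j$$

is supported in $D$ and has $H^1$ norm at most $Cr^{-1}\|v_h\|_{L^2(D)}$. Galerkin orthogonality now yields

$$\begin{aligned}\|e\|_{H^1(\Omega\setminus B_r)}^2&\le a\big(e,\omega\zeta+\omega v_h-I_h(\omega v_h)\big)-(e\nabla\omega,\nabla e)\\&\le C\|e\|_{H^1(\Omega\setminus B_{r/4})}\big(hr^{-3/2}+r^{-1}\|e\|_{L^2(D)}\big)\le Cr^{-3}N(h+\Lambda^{-1}N).\end{aligned}$$

Altogether, $N^2\le C\Lambda^3h^2+CN(h+\Lambda^{-1}N)$ with $C$ independent of $\Lambda$. For $\Lambda$ large this gives $N\le Ch$. ∎

**Lemma 5.2.** *Let $0<\beta\le1$ and $K(x,\xi)=\int_\Omega G(x,\eta)G(\eta,\xi)\,d\eta$. For each $\xi\in\bar\Omega$ there is a point $\xi^*$, with $|x-\xi^*|\ge|x-\xi|$ on $\bar\Omega$ and $\xi^*=\xi$ if $\xi\in\partial\Omega$, such that*

$$-8\pi K(x,\xi)=|x-\xi|+|x-\xi^*|-r_\xi(x), \tag{5.1}$$

*where the following bounds hold uniformly in $\xi$.*

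*(i) If $\beta<1$, then $\|r_\xi\|_{C^{1,\beta}(\bar\Omega)}\le C$. In this case $\mathcal G:L^\infty(\Omega)\to C^{1,\beta}(\bar\Omega)$ is also bounded.*

*(ii) If $\beta=1$, then $\|r_\xi\|_{C^{1,1/2}(\bar\Omega)}\le C$ and $|D^2r_\xi(x)|\le C|x-\xi|^{-2/3}$.*

*Consequently $|\nabla_xK|\le C$, and for $x,x'\ne\xi$ and $t=|x-x'|$,*

$$|\nabla_xK(x,\xi)-\nabla_xK(x',\xi)|\le\frac{Ct}{t+|x-\xi|}+Ct^\beta. \tag{5.2}$$

*Proof.* (i) We use the Schauder estimate for the conormal problem on $C^{1,\beta}$ domains [13, Chapter 5]: a weak solution of $-\Delta v+v=0$ satisfies $\|v\|_{C^{1,\beta}}\le C\|\partial_\nu v\|_{C^\beta(\partial\Omega)}$. A right hand side $f$ with $\int_{B_s(x)}|f|\le Cs^{2+\beta}$ for all $x$ and $s$ may be added. Indeed, the convolution of its zero extension with $e^{-|x|}/(4\pi|x|)$ is bounded in $C^{1,\beta}$ and can be subtracted. This already proves the statement on $\mathcal G$.

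Since $K$ is continuous, it suffices to treat $\xi\in\Omega$ and pass to the limit for boundary points. Choose coordinates in which $0$ is a boundary point nearest to $\xi$, $\Omega\subset\{x_3>0\}$ and $\xi=(0,0,\delta)$. Put $\xi^*=-\xi$ and

$$\rho=|x-\xi|,\qquad\rho_*=|x-\xi^*|,\qquad k_n=\rho^n+\rho_*^n\quad(n=\pm1).$$

Note that $\rho_*^2-\rho^2=4\delta x_3\ge0$. For $x\in\partial\Omega$ we have

$$\delta\le\rho\le\rho_*\le3\rho,\qquad0\le x_3\le C\rho^{1+\beta},\qquad|\nu(x)-\nu(0)|\le C\rho^\beta.$$

The formula for $\rho_*^2-\rho^2$ shows that $\partial_3k_n=x_3\psi_n$, where $|\psi_n|+\rho|\nabla\psi_n|\le C\rho^{n-2}$ at all points of $\bar\Omega$ with $\rho\ge\delta/2$. Hence

$$|\partial_\nu k_n|\le C\rho^{n-1+\beta}\ \text{ on }\partial\Omega,\qquad\|\partial_\nu k_1\|_{C^\beta(\partial\Omega)}\le C. \tag{5.3}$$

To see the Hölder bound, let $x,x'\in\partial\Omega$. If $|x-x'|\ge\rho/2$, it follows from the first bound. Otherwise $|x_3-x_3'|\le C\rho^\beta|x-x'|$, and the product rule bounds the difference by $C|x-x'|^\beta+C\rho^{\beta-1}|x-x'|$.

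Green's formula, (3.2) and (5.3) give, for $x\in\Omega$,

$$|4\pi G(x,\xi)-k_{-1}(x)|\le\int_\Omega G(x,\cdot)\,k_{-1}+C\int_{\partial\Omega}\frac{|\eta-\xi|^{\beta-2}}{|x-\eta|}\,d\eta\le C\rho^{\beta-1}.$$

The function $r_\xi=8\pi K(\cdot,\xi)+k_1$ solves

$$-\Delta r_\xi+r_\xi=2\big(4\pi G(\cdot,\xi)-k_{-1}\big)+k_1,\qquad\partial_\nu r_\xi=\partial_\nu k_1.$$

Its right hand side is $O(\rho^{\beta-1})$, so the Schauder estimate proves (i).

(ii) The first bound is (i) with exponent $\frac12$. In particular $K(\cdot,\xi)$ is uniformly Lipschitz. Fix $x$ and put $\rho=|x-\xi|$. Away from $\xi$ we have $\Delta G=G$ and $\Delta K=K-G$, with homogeneous Neumann conditions. On $B_{3\rho/4}(x)$, $G$ is $O(\rho^{-1})$ and the oscillation of $K$ is $O(\rho)$. Scaled local estimates up to the smooth boundary therefore give $|D^3K|\le C\rho^{-2}$ on $B_{\rho/2}(x)$. The same bound holds for $D^3k_1$, and hence for $D^3r_\xi$. Interpolation on $B_s(x)$ yields

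$$|D^2r_\xi(x)|\le C\big(s^{-1/2}+s\rho^{-2}\big),\qquad0<s\le\rho/2.$$

Taking $s=c\rho^{4/3}$ proves (ii).

Finally, (5.2) follows from (5.1) by distinguishing the cases $|x-\xi|\le2t$ and $|x-\xi|>2t$. ∎
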